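# The Exact Sensitivity Region of Bilevel Optimization with Coupled Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel performative prediction, the data at each level respond to the decision of the other level. Lu (2023) showed that bilevel stochastic gradient descent (Bi-SGD) reaches a stable point at rate $\mathcal O(1/T)$ when both sensitivities are small. We determine, for each given pair of losses and up to a boundary, all sensitivities at which this rate is attainable. The answer is governed by one number, the coupling index $\mu$. If $\mu<1$, the stable point is unique, and a single-loop method that deploys lagged averages finds it at rate $\mathcal O(1/T)$. If $\mu>1$ and the distribution classes are convex and bounded, uniqueness can fail, and no algorithm approaches even the set of stable points at that rate. Lu's condition implies $\mu<1/2$, while Bi-SGD itself can fail at $\mu=0$ for all deterministic step sizes. Near the boundary, the worst-case minimax error is $1/((1-\mu)^4T)$, up to logarithms of $1/(1-\mu)$.

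## 1. Introduction

We study the bilevel performative prediction (PP) model of Lu (2023),

$$\min_x\ \mathbb E_{Z\sim\mathcal D_x(y^*(x))}f(x,y^*(x);Z)\quad\text{s.t.}\quad y^*(x)=\arg\min_y\mathbb E_{Z\sim\mathcal D_y(x)}\ell(x,y;Z).\tag{1}$$

The upper-level (UL) map $\mathcal D_x$ and the lower-level (LL) map $\mathcal D_y$ are unknown. They are Lipschitz in the Wasserstein distance $\mathcal W_1$, with constants $\varepsilon_x$ and $\varepsilon_y$. The goal is a bilevel performatively stable (BPS) point, which solves the bilevel problem for the data that it induces.

**Motivation of This Work.** Theorem 2 of Lu (2023) gives mean squared error $\mathcal O(1/r)$ and almost sure convergence for Bi-SGD, provided that

$$\rho\triangleq C_x\varepsilon_x+C_{xy}\varepsilon_x\varepsilon_y+C_y\varepsilon_y\le\frac{L_F^{\varepsilon_x,\varepsilon_y}}{4(L_F^{\varepsilon_x,\varepsilon_y}+\gamma_x)}.\tag{2}$$

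The right side is below $1/4$, and the coefficients are products of worst-case constants (Appendix A). A learner, however, knows its own losses. We ask how much performativity *those* losses can tolerate, and which algorithm tolerates all of it.

**Major Challenges.** A sharper analysis of Bi-SGD cannot answer this question, because Bi-SGD fails on solvable instances. Comparing global Lipschitz constants cannot answer it either, because different feedback paths may be strong at different places. Finally, a converse must produce hard instances for arbitrary given losses, using only the freedom in the distribution maps.

**Main Contributions of This Work.**

- **An exact condition.** We replace (2) by $\mu<1$ and prove existence, uniqueness, the $\mathcal O(1/r)$ rate and almost sure convergence (Theorems 1 and 2). One sample per level per iteration suffices.
- **A converse for every pair of losses.** If $\mu>1$, no algorithm attains $\mathcal O(1/T)$. Under a differentiability condition, the minimax error does not even tend to zero (Theorem 3).
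- **The cost of approaching the boundary.** The worst-case error grows as $(1-\mu)^{-4}$, up to logarithms (Theorem 4).
- **Separations.** The new region can exceed both the range of Bi-SGD and that of the spectral-radius criterion by unbounded factors (Section 7).

## 2. Background and Related Work

**Performative Prediction.** Perdomo et al. (2020) proved that repeated risk minimization (RRM) contracts when sensitivity times smoothness is below the strong convexity constant. Mendler-Dünner et al. (2020) and Drusvyatskiy & Xiao (2022) obtained stochastic rates in that regime. The lazy deployment of Mendler-Dünner et al. is the precedent for changing the deployed model more slowly than the trained one. Anagnostides et al. (2026) proved hardness beyond the threshold, and Farina & Perdomo (2026) avoided the threshold by stabilizing mixtures of models. Qian et al. (2026) extended Lu's theorem to federated learning, under a condition of the same form as (2).

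**Multiple Players.** Narang et al. (2023) used strong monotonicity, and Wang et al. (2023) found an exact condition for a linear-quadratic network model. The closest threshold result is that of Mahrous & Di Pietro (2026). They show that retraining contracts when a matrix of blockwise Lipschitz bounds has spectral radius below one, and they construct a particular hard family above one.

*Table 1. Sensitivity conditions for finding stable points.*

| Work | Setting | Condition | Converse | Rate |
|---|---|---|---|---|
| Mendler-Dünner et al. (2020) | single-level | scalar ratio $<1$ | some losses | $\mathcal O(1/T)$ |
| Lu (2023) | bilevel | (2) | none | $\mathcal O(1/T)$ |
| Qian et al. (2026) | federated bilevel | form of (2) | none | $\mathcal O(1/T)$ |
| Mahrous & Di Pietro (2026) | multi-agent | spectral radius $<1$ | some losses | linear, exact retraining |
| This work | bilevel | $\mu<1$ | all losses | $\Theta(1/T)$ |

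**Robust Control and Stochastic Approximation.** Our index is a nonlinear, Wasserstein analogue of the structured singular value (Doyle, 1982). The block elimination in Theorem 1 parallels the main loop theorem of that theory (Packard & Doyle, 1993) and the theory of P-functions (Moré & Rheinboldt, 1973).

Rates for nested stochastic approximation are known (Shen & Chen, 2022; Huang et al., 2024; Zeng & Doan, 2024; Chandak, 2025). We prove the version we need with the noise-averaging device of Bravo & Cominetti (2024) and Chandak (2025). The auxiliary linear-system variable follows Dagréou et al. (2022), and the multilevel bias reduction follows Blanchet & Glynn (2015) and Asi et al. (2021). We claim none of these tools as new.

## 3. Bilevel Performative Stability

Let $\mathcal P$ and $\mathcal Q$ be classes of UL and LL distributions with finite first moments, containing the values of $\mathcal D_x$ and $\mathcal D_y$. For $P\in\mathcal P$ and $Q\in\mathcal Q$, write $f_P=\mathbb E_Pf$ and $\ell_Q=\mathbb E_Q\ell$, and set

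$$y_Q(x)=\arg\min_y\ell_Q(x,y),\qquad F_{P,Q}(x)=f_P(x,y_Q(x)).$$

The static solution $S(P,Q)=(X(P,Q),Y(P,Q))$ is given by $X=\arg\min F_{P,Q}$ and $Y=y_Q(X)$.

**Definition 1.** *A pair is BPS if $(x_{\rm S},y_{\rm S})=S(\mathcal D_x(y_{\rm S}),\mathcal D_y(x_{\rm S}))$. In particular, $y_{\rm S}=y^*(x_{\rm S})$.*

*Remark 1.* Both distributions are frozen here, as in the stationarity equation used to prove Lu's Theorem 2 (before equation (142) there). Lu's Definition 2, read literally, lets the UL distribution move during the minimization, and Bi-SGD does not find that point. For $\ell=\frac12(y-x)^2$, $f=\frac12x^2+z$ and $Z=\varepsilon y$, the literal reading gives $x=-\varepsilon$, whereas Bi-SGD tends to $0$.

**Definition 2.** *The coupling index is*

$$\mu=\sup_{(P,Q)\ne(P',Q')}\min\left\{\frac{\varepsilon_x\|Y-Y'\|}{\mathcal W_1(P,P')},\ \frac{\varepsilon_y\|X-X'\|}{\mathcal W_1(Q,Q')}\right\},\tag{3}$$

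*where $(X,Y)=S(P,Q)$ and $(X',Y')=S(P',Q')$. A ratio with zero denominator is $+\infty$, and an empty supremum is $0$.*

The index depends on the losses, the classes and $(\varepsilon_x,\varepsilon_y)$, but not on the unknown maps. For each perturbation, only one of the two ratios must be small, and which one may vary.

## 4. Existence of the BPS Point

### 4.1. Nested Repeated Risk Minimization

Given a deployed UL decision $u$, first stabilize the LL deployment and then retrain:

$$\nu(u)=Y\big(\mathcal D_x(\nu(u)),\mathcal D_y(u)\big),\qquad R(u)=X\big(\mathcal D_x(\nu(u)),\mathcal D_y(u)\big).\tag{4}$$

### 4.2. Theoretical Assumptions

All constants are uniform over $x$, $y$, $P\in\mathcal P$ and $Q\in\mathcal Q$.

**Assumption 1.** *The maps $\mathcal D_x$ and $\mathcal D_y$ are $\varepsilon_x$- and $\varepsilon_y$-Lipschitz into $(\mathcal P,\mathcal W_1)$ and $(\mathcal Q,\mathcal W_1)$. We call such maps admissible.*

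**Assumption 2.** *$F_{P,Q}$ is $\gamma_x$-strongly convex, and $\ell_Q(x,\cdot)$ is $\gamma_y$-strongly convex.*

**Assumption 3.** *The five derivatives $\nabla_xf_P$, $\nabla_yf_P$, $\nabla_y\ell_Q$, $\nabla^2_{xy}\ell_Q$, $\nabla^2_{yy}\ell_Q$ are Lipschitz in $(x,y)$ and in the distribution.*

**Assumption 4.** *$\|\nabla_yf_P\|\le C_f^y$ and $\|\nabla^2_{xy}\ell_Q\|\le C_{\ell xy}$.*

These are population versions of Lu's Assumptions 1–5. Lu's proof applies strong convexity with the distributions frozen, and we require it for every frozen pair. For Theorems 1(a) and 2, the classes may simply be the ranges of the two maps.

### 4.3. The Uniqueness Region

**Theorem 1.** *Suppose that A.2–A.4 hold.*

*(a) If $\mu<1$, all admissible maps have a unique BPS pair. The map $R$ is well defined and is a $\mu$-contraction with fixed point $x_{\rm S}$.*

*(b) If $\mu>1$ and the classes are convex, some admissible maps have at least two BPS pairs.*

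The next result compares $\mu$ with (2) and shows how to evaluate it.

**Proposition 1.** *Suppose that A.2–A.4 hold.*

*(a) If $\rho<1$, then $\mu\le\sqrt\rho$. In particular, (2) implies $\mu<1/2$.*

*(b) For convex classes and any $\eta>0$, restricting (3) to $\mathcal W_1(P,P')+\mathcal W_1(Q,Q')\le\eta$ does not change the supremum.*

*(c) Let the classes consist of all distributions on two balls. If $(Y,X)=M(p,q)$ is linear in the means $p,q$ of $P,Q$, then*

$$\mu=\inf_{\tau>0}\left\|\operatorname{diag}(\varepsilon_xI,\tau\varepsilon_yI)\,M\operatorname{diag}(I,\tau^{-1}I)\right\|_2.$$

Part (c) is the classical two-block scaling formula for the structured singular value.

## 5. Bilevel Performative Prediction Algorithms

### 5.1. Bi-SGD with Lagged Deployment (Bi-Lag)

Bi-Lag trains $(x_r,y_r)$ but deploys running averages $(u_r,v_r)$. At iteration $r$ it draws $Z_x\sim\mathcal D_x(v_r)$ and $Z_y\sim\mathcal D_y(u_r)$. With $t_r=1/(r+r_0)$, it updates

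$$\begin{aligned}y_{r+1}&=y_r-c_yt_r\nabla_y\ell(x_r,y_r;Z_y),& x_{r+1}&=x_r-c_xt_rg_r,\\ v_{r+1}&=v_r+c_vt_r(y_r-v_r),& u_{r+1}&=u_r+c_ut_r(x_r-u_r).\end{aligned}\tag{5}$$

Bi-SGD is the first line with $(u_r,v_r)=(x_r,y_r)$. We allow two choices of $g_r$.

*Option I* uses Lu's type of estimator for the surrogate

$$\overline\nabla f=\nabla_xf_P-\nabla^2_{xy}\ell_Q[\nabla^2_{yy}\ell_Q]^{-1}\nabla_yf_P$$

at $(x_r,y_r)$ and the deployed distributions. Its conditional variance is at most $\sigma^2$, and its bias is at most $\sigma/\sqrt r$, the order used in Lu's proof.

*Option II* uses only the two samples. Let $\Pi$ be the projection onto the centered ball of radius $C_f^y/\gamma_y$, and let $L_\ell$ be the Lipschitz constant of $\nabla_y\ell_Q$ in $y$. With all sample derivatives evaluated at $(x_r,y_r)$, set

$$\begin{aligned}g_r&=\nabla_xf-\nabla^2_{xy}\ell\;\Pi w_r,\\ w_{r+1}&=w_r+c_wt_r\big[\Pi w_r-w_r-L_\ell^{-1}(\nabla^2_{yy}\ell\;\Pi w_r-\nabla_yf)\big].\end{aligned}$$

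### 5.2. Theoretical Assumptions

**Assumption 5.** *The sample versions of the five derivatives in A.3 are unbiased, with variance at most $\sigma^2$.*

Option I needs this only for $\nabla_y\ell$.

### 5.3. Convergence Rate of Bi-Lag

**Theorem 2.** *Suppose that A.1–A.5 hold and $\mu\le\bar\mu<1$. For either option, there are positive gains and an offset $r_0$ such that, from any initial state,*

$$\mathbb E\|x_r-x_{\rm S}\|^2+\mathbb E\|y_r-y^*(x_{\rm S})\|^2\le C\left(\frac{\sigma^2}{r}+\frac{\Delta_1^2}{r^2}\right)\qquad(r\ge1).$$

*Here $\Delta_1$ is the initial distance of the full state from its limit. Moreover, $(x_r,y_r)\to(x_{\rm S},y^*(x_{\rm S}))$ almost surely. The same conclusions hold for $(u_r,v_r)$.*

*The gains, $r_0$ and $C$ depend only on $\bar\mu$ and the constants in A.1–A.4, and not otherwise on the dimensions.*

**Corollary 1.** *With population derivatives and a sufficiently small constant $t_r$, Bi-Lag converges linearly whenever $\mu<1$.*

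*Remark 2.* Lu (2023, Remark 6) requires a stricter condition for stochastic gradients than for retraining. Here the two conditions coincide.

## 6. Optimality of the Condition and the Rate

Consider any randomized algorithm that knows the losses, the classes and the sensitivities. In each of $T$ rounds, it chooses $(u,v)$ and observes fresh independent samples from $\mathcal D_x(v)$ and $\mathcal D_y(u)$. Define

$$\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{\text{admissible maps}}\ \mathbb E\operatorname{dist}^2\big((\hat x,\hat y),\{\text{BPS pairs}\}\big).$$

In this section, A.2–A.5 hold and the classes are convex with finite $\mathcal W_1$-diameter. An example is the class of all distributions on a bounded data domain. Then $S$ is continuous and bounded, so a BPS pair always exists by Brouwer's theorem. We write $P_s=(1-s)P+sP'$ and $Q_s=(1-s)Q+sQ'$.

**Theorem 3.** *For every such pair of losses, the following hold.*

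*(a) If $\mu<1$ and $S$ is nonconstant, then $\mathcal R_T=\Theta(1/T)$.*

*(b) If $\mu>1$, then $T\mathcal R_T\to\infty$.*

*(c) If $\mu>1$ and every map $(s,s')\mapsto S(P_s,Q_{s'})$ is $C^1$ on $[0,1]^2$, then $\inf_T\mathcal R_T>0$.*

*The lower bounds persist under the promise that the BPS pair is unique.*

**Theorem 4.** *Let $\delta=1-\mu>0$. Then*

$$\mathcal R_T\le\frac{C\log^4(e/\delta)}{\delta^4T},$$

*where $C$ depends only on the diameters and on bounds for the constants in A.1–A.5. Conversely, there are fixed scalar losses and classes for which $\varepsilon_x=\varepsilon_y=1-\delta$ gives $\mu=1-\delta$ and*

$$\mathcal R_T\ge\frac1{64\,\delta^4T}\qquad\text{for all }\delta\in(0,1),\ T\ge\delta^{-4}.$$

The upper bound in Theorem 4 uses a multi-loop method. We do not claim this dependence on $\delta$ for Bi-Lag.

## 7. Examples

The claims below are proved in Appendix E. Let $\phi$ be the Huber function, equal to $\frac12\|y\|^2$ for $\|y\|\le3$ and to $3\|y\|-\frac92$ otherwise.

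### 7.1. A Proximal Model

Let $x,y\in\mathbb R^2$, let the data lie in the centered disk of radius $2$, and let $\varepsilon_x=\varepsilon_y=\varepsilon$. Take

$$f=\tfrac12\|x\|^2-\langle z,x\rangle+\phi(y),\qquad\ell=\tfrac12\|y-x-z\|^2.$$

Condition (2) requires $\varepsilon<0.08$, whereas $\mu<1$ means $\varepsilon<\sqrt2$.

For $\sqrt{3/2}<\varepsilon<\sqrt2$, there are admissible maps on which Bi-SGD almost surely fails to converge to the BPS pair, for every fixed ratio of its deterministic step sizes. The spectral-radius criterion, applied to $(u,v)\mapsto S(\mathcal D_x(v),\mathcal D_y(u))$, also fails on these maps. Theorem 2 applies to them.

### 7.2. Unbounded Separations

**Proposition 2.** *Under A.1–A.5:*

*(a) There are losses with $\mu=0$ at all sensitivities, and admissible maps on which Bi-SGD almost surely fails to converge to the BPS pair, for every choice of positive deterministic step sizes.*

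*(b) There are instances with arbitrarily small $\mu$ whose retraining map has a matrix of blockwise Lipschitz constants with arbitrarily large spectral radius.*

## 8. Concluding Remarks

For given losses, the coupling index marks both the end of guaranteed uniqueness and the end of the $1/T$ rate. Lagged deployment attains that rate throughout $\mu<1$. The converse concerns the worst admissible maps, so particular maps may remain easy when $\mu>1$. We leave open the boundary $\mu=1$ and the logarithmic gap in Theorem 4. Our gains also require an upper bound on $\mu$.

## References

Anagnostides, I., Chauhan, R., Panageas, I., Sandholm, T., and Yan, J. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

Blanchet, J. and Glynn, P. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

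Bravo, M. and Cominetti, R. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM J. Control Optim.*, 2024.

Chandak, S. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375, 2025.

Dagréou, M., Ablin, P., Vaiter, S., and Moreau, T. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.

Doyle, J. Analysis of feedback systems with structured uncertainties. *IEE Proceedings D*, 1982.

Drusvyatskiy, D. and Xiao, L. Stochastic optimization with decision-dependent distributions. *Math. Oper. Res.*, 2022.

Farina, G. and Perdomo, J. C. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

Huang, Y., Wu, Z., Ma, S., and Ling, Q. Single-timescale multi-sequence stochastic approximation without fixed point smoothness: Theories and applications. arXiv:2410.13743, 2024.

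Lu, S. Bilevel optimization with coupled decision-dependent distributions. *ICML*, 2023.

Mahrous, A. and Di Pietro, R. The reflexivity threshold: A phase transition for multi-agent performative prediction. arXiv:2610.29577, 2026.

Mendler-Dünner, C., Perdomo, J., Zrnic, T., and Hardt, M. Stochastic optimization for performative prediction. *NeurIPS*, 2020.

Moré, J. and Rheinboldt, W. On P- and S-functions and related classes of $n$-dimensional nonlinear mappings. *Linear Algebra Appl.*, 1973.

Narang, A., Faulkner, E., Drusvyatskiy, D., Fazel, M., and Ratliff, L. Multiplayer performative prediction: Learning in decision-dependent games. *JMLR*, 2023.

Packard, A. and Doyle, J. The complex structured singular value. *Automatica*, 1993.

Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. *ICML*, 2020.

Qian, L., Liu, C., Cao, X., Zhao, J., and Lam, K.-Y. Federated bilevel performative prediction. arXiv:2606.19734, 2026.

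Shen, H. and Chen, T. A single-timescale analysis for stochastic approximation with multiple coupled sequences. *NeurIPS*, 2022.

Wang, X., Yau, C.-Y., and Wai, H.-T. Network effects in performative prediction games. *ICML*, 2023.

Yuan, Y. On a subproblem of trust region algorithms for constrained optimization. *Math. Program.*, 1990.

Zeng, S. and Doan, T. T. Accelerated multi-time-scale stochastic approximation: Optimal complexity and applications in reinforcement learning and multi-agent games. arXiv:2409.07767, 2024.

## A. Preliminaries

### A.1. Lipschitz Constants

We keep Lu's notation. In the order of A.3, the Lipschitz constants in the distribution are $L_f^z,L_f^z,L_\ell^z,L^z_{\ell xy},L^z_{\ell yy}$. Those in $y$ are $\bar L_f^x,L_f^y,L_\ell,L^y_{\ell xy},L^y_{\ell yy}$. Put

$$a_1=C_{\ell xy}/\gamma_y,\qquad a_2=L_\ell^z/\gamma_y,\qquad a_0=L_f^z(1+a_1)/\gamma_x.$$

The constants in (2), from equations (16) and (94) of Lu (2023), are $C_x=a_0a_1$, $C_{xy}=a_0a_2$ and

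$$\gamma_xC_y=\frac{C_f^y}{\gamma_y}(L^z_{\ell xy}+a_1L^z_{\ell yy})+a_2\Big[\bar L_f^x+a_1L_f^y+\frac{C_f^y}{\gamma_y}(L^y_{\ell xy}+a_1L^y_{\ell yy})\Big].\tag{6}$$

Abbreviate $W_P=\mathcal W_1(P,P')$ and $W_Q=\mathcal W_1(Q,Q')$.

**Lemma 1.** *The surrogate $\overline\nabla f$ is Lipschitz in $(x,y,P,Q)$. Every $F_{P,Q}$ is $L_F$-smooth for a common $L_F$. Moreover,*

$$\|X-X'\|\le a_0W_P+C_yW_Q,\qquad\|Y-Y'\|\le a_1\|X-X'\|+a_2W_Q.$$

*Proof.* Strong convexity of $\ell_Q$ gives $\|y_Q(x)-y_{Q'}(x')\|\le a_1\|x-x'\|+a_2W_Q$, which yields the second inequality.

The three factors of the product in $\overline\nabla f$ are bounded and Lipschitz; for the inverse, use $\|H^{-1}-H'^{-1}\|\le\gamma_y^{-2}\|H-H'\|$. Since $\nabla F_{P,Q}(x)=\overline\nabla f(x,y_Q(x))$, the smoothness claims follow.

Now fix $x$. Changing $P$ moves this gradient by at most $\gamma_xa_0W_P$. Changing $Q$ in the two matrices contributes at most $W_Q$ times the first term of (6). Changing $y_Q(x)$ contributes at most $W_Q$ times the second term. Strong convexity of $F_{P,Q}$ gives the first inequality. ∎

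### A.2. Interpolation and Testing

Take a pair in (3) with $P\ne P'$ and first ratio at least $\theta>0$. Then $Y\ne Y'$, and we define

$$\lambda_Y(v)=\langle v-Y,Y'-Y\rangle/\|Y'-Y\|^2.$$

Kantorovich duality gives $\mathcal W_1(P_s,P_{s'})=|s-s'|W_P$. Hence, for every $\theta'$-Lipschitz $b:\mathbb R\to[0,1]$,

$$v\mapsto P_{b(\lambda_Y(v))}\quad\text{is }(\theta'/\theta)\,\varepsilon_x\text{-Lipschitz}.\tag{7}$$

The analogous statement holds for $\lambda_X$, $Q_s$ and $\varepsilon_y$. Also, data processing from Bernoulli laws gives

$$\mathrm{KL}(P_s\|P_{s'})\le\frac{(s-s')^2}{s'(1-s')}.\tag{8}$$

**Lemma 2** (Le Cam's method). *Suppose two admissible instances have unique BPS pairs at distance at least $\Delta$. If, at every deployment, the KL divergence between their observation laws is at most $1/(2T)$, then $\mathcal R_T\ge\Delta^2/16$.*

*Proof.* By the chain rule and Pinsker's inequality, the transcripts have total variation distance at most $1/2$. So on one instance, the error is at least $\Delta/2$ with probability at least $1/4$. ∎

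## B. The Uniqueness Region (Proofs of Theorem 1 and Proposition 1)

### B.1. Proof of Theorem 1

*(a), inner map.* Fix $Q=Q'=\mathcal D_y(u)$, and let $P=\mathcal D_x(v)$ and $P'=\mathcal D_x(v')$. If $P=P'$, then $Y=Y'$. Otherwise $\varepsilon_x>0$ and the second ratio in (3) is infinite, so

$$\varepsilon_x\|Y-Y'\|\le\mu W_P\le\mu\varepsilon_x\|v-v'\|.$$

Thus $v\mapsto Y(\mathcal D_x(v),Q)$ is a $\mu$-contraction, and $\nu(u)$ exists and is unique.

*(a), outer map.* Let $(P,Q)$ and $(P',Q')$ be the distributions in (4) at $u$ and $u'$. If they coincide, then $R(u)=R(u')$. Suppose they differ.

Since $P=\mathcal D_x(Y)$ and $P'=\mathcal D_x(Y')$, we have $W_P\le\varepsilon_x\|Y-Y'\|$. The first ratio in (3) is therefore at least $1>\mu$, which forces the second to be at most $\mu$. Hence $Q\ne Q'$, $\varepsilon_y>0$, and

$$\varepsilon_y\|R(u)-R(u')\|\le\mu W_Q\le\mu\varepsilon_y\|u-u'\|.$$

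A pair $(u,v)$ is BPS exactly when $v=\nu(u)$ and $u=R(u)$. Banach's theorem completes (a).

*(b).* Choose a pair in (3) with both ratios above one, and let $b$ be clipping to $[0,1]$. Define $\mathcal D_x$ by (7) if $P\ne P'$, and let $\mathcal D_x\equiv P$ otherwise. Define $\mathcal D_y$ likewise.

These maps are admissible and send $Y,Y',X,X'$ to $P,P',Q,Q'$, respectively. So $(X,Y)$ and $(X',Y')$ are both BPS. They differ because at least one denominator in (3) is positive. ∎

### B.2. Proof of Proposition 1

*(a).* Suppose both ratios of some pair are at least $t\in(0,1]$. By Lemma 1,

$$W_Q\le\frac{\varepsilon_y}t\|X-X'\|,\qquad W_P\le\frac{\varepsilon_x}t\Big(a_1+\frac{a_2\varepsilon_y}t\Big)\|X-X'\|.$$

Thus $X\ne X'$. The first inequality of Lemma 1 now gives $1\le\rho/t^2$. Therefore $\min\{\mu,1\}\le\sqrt\rho$.

*(b).* Suppose the restricted supremum $\mu_\eta$ is smaller than $\mu$. Both are homogeneous of degree one in $(\varepsilon_x,\varepsilon_y)$, so we may rescale to obtain $\mu_\eta<1<\mu$.

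For any admissible maps, the inner argument of B.1 applies to nearby $v,v'$. Subdividing segments shows that the inner map is a global $\mu_\eta$-contraction. By Lemma 1, $\nu$ is then Lipschitz. So the outer argument applies to nearby $u,u'$, and $R$ is a global contraction too. All admissible maps thus have a unique BPS pair, contradicting Theorem 1(b).

*(c).* The distance between means is at most $\mathcal W_1$, with equality for point masses. So (3) becomes a supremum over nonzero mean differences $(p,q)$, with $(Y,X)=M(p,q)$. Consider the quadratic forms

$$A_1=t^2\|p\|^2-\varepsilon_x^2\|Y\|^2,\qquad A_2=t^2\|q\|^2-\varepsilon_y^2\|X\|^2.$$

If $t>\mu$, compactness gives $\max\{A_1,A_2\}\ge\theta>0$ on the unit sphere. Yuan's lemma (1990) states that if the maximum of two real quadratic forms is everywhere nonnegative, then some convex combination of them is positive semidefinite.

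Apply it to $A_i-\theta\|\cdot\|^2$, and perturb the weights so that both are positive. This gives $A_1+\tau^2A_2\succ0$ for some $\tau>0$, which says that the scaled norm is below $t$. Conversely, this inequality implies $\max\{A_1,A_2\}>0$ away from zero, so $\mu\le t$. ∎

## C. Convergence Rate of Bi-Lag (Proof of Theorem 2)

### C.1. A Descent Lemma

Let $\Phi$ be an $L$-Lipschitz self-map of a product of $k$ Euclidean spaces, and write $s=(s^1,\bar s)$. Fix $q<1$. Call $\Phi$ a *nested contraction* if:

1. each $\Phi_1(\cdot,\bar s)$ is a $q$-contraction, with fixed point $h(\bar s)$; and
2. when $k>1$, the map $\bar\Phi(\bar s)=\Phi_{2:k}(h(\bar s),\bar s)$ is a nested contraction.

Then $h$ is $L/(1-q)$-Lipschitz, and $\Phi$ has a unique fixed point $s^*$.

**Lemma 3.** *There are positive $c_1,\dots,c_k$, $K_V$ and $t_0\le1$, depending only on $(k,L,q)$, with the following property. For $G_i(s)=c_i(\Phi_i(s)-s^i)$, some $K_V$-Lipschitz function $V$ satisfies $V(s^*)=0$, $V(s)\ge\|s-s^*\|$ and*

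$$V(s+tG(s))\le(1-t)V(s)\qquad(0\le t\le t_0).\tag{9}$$

*Proof.* For $k=1$, take $V=\|s-s^*\|$, $c_1=1/(1-q)$ and $t_0=1-q$.

For $k>1$, induction supplies $c_2,\dots,c_k$, $\bar G$, $\bar V$ and $\bar t_0$ for $\bar\Phi$. Let $K\ge1$ bound the Lipschitz constants of $h$, $\bar V$, $\bar G$ and $G_{2:k}$. Put $d(s)=\|s^1-h(\bar s)\|$. Then

$$\|G_{2:k}(s)-\bar G(\bar s)\|\le Kd,\qquad\|\bar G(\bar s)\|\le K\bar V.$$

After a step of size $t\le\min\{\bar t_0,1/c_1\}$, the new values therefore satisfy

$$\bar V^+\le(1-t)\bar V+K^2td,\qquad d^+\le(1-c_1(1-q)t)d+K^2t(\bar V+d).$$

Choose $V=2K^2\bar V+d$ and $c_1=(2K^4+K^2+\frac12)/(1-q)$. Then $V^+\le(1-t/2)V$, and $\|s-s^*\|\le d+(K+1)\bar V\le V$. Doubling all gains and halving the step bound gives (9). ∎

### C.2. Adding Noise

**Lemma 4.** *Let $r_0=\lceil1/t_0\rceil$ and $s_{r+1}=s_r+t_r(G(s_r)+\xi_r+b_r)$. Suppose the $\xi_r$ are martingale differences with $\mathbb E\|\xi_r\|^2\le\sigma^2$, and $\|b_r\|\le\sigma/\sqrt r$. Then $s_r\to s^*$ almost surely, and*

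$$\mathbb E\|s_r-s^*\|^2\le C(k,L,q)\big(\sigma^2/r+\|s_1-s^*\|^2/r^2\big).$$

*Proof.* Set $U_1=0$ and $U_{r+1}=t_r\sum_{j\le r}\xi_j$. Then $U_{r+1}=(1-t_r)U_r+t_r\xi_r$ and $\mathbb E\|U_r\|^2\le\sigma^2/r$. The sequence $\tilde s_r=s_r-U_r$ obeys

$$\tilde s_{r+1}=\tilde s_r+t_r\big(G(\tilde s_r+U_r)+U_r+b_r\big).$$

By (9) and the Lipschitz continuity of $G$ and $V$, for some $K'=K'(k,L,q)$,

$$V(\tilde s_{r+1})\le(1-t_r)V(\tilde s_r)+K't_r(\|U_r\|+\|b_r\|).$$

Multiplying by $r+r_0$ and telescoping gives

$$\|s_{r+1}-s^*\|\le\|U_{r+1}\|+\frac{r_0V(s_1)+K'\sum_{j\le r}(\|U_j\|+\|b_j\|)}{r+r_0}.$$

Minkowski's inequality yields the mean-square bound. The martingale strong law gives $U_r\to0$ almost surely, so the right side tends to zero almost surely. ∎

### C.3. Convergence of the Whole Sequence

For Option II, order the blocks as $(w,y,x,v,u)$. With $P=\mathcal D_x(v)$ and $Q=\mathcal D_y(u)$, define

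$$\begin{aligned}\Phi_w&=(I-\nabla^2_{yy}\ell_Q/L_\ell)\Pi w+\nabla_yf_P/L_\ell,&\Phi_y&=y-\nabla_y\ell_Q/L_\ell,\\ \Phi_x&=x-(\nabla_xf_P-\nabla^2_{xy}\ell_Q\,\Pi w)/L_F,&\Phi_v&=y,\qquad\Phi_u=x.\end{aligned}$$

This map is globally Lipschitz because each product has bounded Lipschitz factors. Eliminate the blocks in order.

1. The $w$-map contracts with factor $1-\gamma_y/L_\ell$. Its fixed point is $[\nabla^2_{yy}\ell_Q]^{-1}\nabla_yf_P$, since this vector lies in the ball.
2. The $y$-map contracts with the same factor, with fixed point $y_Q(x)$.
3. The $x$-map is now $x-\nabla F_{P,Q}(x)/L_F$. It contracts with factor $1-\gamma_x/L_F$, with fixed point $X(P,Q)$.
4. The $v$-map is now the inner map of B.1.
5. The $u$-map is now $R$.

The last two are $\bar\mu$-contractions by B.1, so $\Phi$ is a nested contraction.

Take the gains from Lemma 3, absorbing $1/L_\ell$ and $1/L_F$ into $c_y$ and $c_x$. Bi-Lag is then the recursion of Lemma 4 with $b_r=0$. Its noise variance is $\mathcal O(\sigma^2)$ because $\Pi w$ is bounded.

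For Option I, omit $w$ and take $\Phi_x=x-\overline\nabla f/L_F$, which is Lipschitz by Lemma 1. The bias enters as $b_r$. Lemma 4 proves Theorem 2 in both cases, and (9) proves Corollary 1. ∎

## D. Minimax Bounds (Proofs of Theorems 3 and 4)

### D.1. Proof of Theorem 3

*(a).* The range of $S$ is bounded, so Theorem 2 with Option II gives a uniform upper bound.

Since $S$ is nonconstant, it is nonconstant along a mixture segment in one argument. This Lipschitz curve has a nonzero derivative at some $s_0\in(0,1)$. Apply (8) and Lemma 2 to the constant maps with weights $s_0\pm c/\sqrt T$, for small $c>0$ and large $T$.

*(b) and (c), reduction to a scalar equation.* Call a pair in (3) a *witness* if both ratios exceed one. For the witness selected below, let $\theta>1$ be the smaller ratio. Let $b:\mathbb R\to[0,1]$ be any $\theta$-Lipschitz function.

*Case 1: some witness has $Q=Q'$.* Set

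$$\mathcal D_y\equiv Q,\qquad\mathcal D_x(v)=P_{b(\lambda_Y(v))},\qquad\Gamma(s)=S(P_s,Q).$$

Let $h(s)$ be $\lambda_Y$ applied to the second component of $\Gamma(s)$.

*Case 2: no witness has $Q=Q'$.* Then $\varepsilon_xY(\cdot,\tilde Q)$ is $1$-Lipschitz for every $\tilde Q\in\mathcal Q$. Take any witness. If $P=P'$, let $\mathcal D_x\equiv P$. Otherwise let $\mathcal D_x(v)=P_{\pi(\lambda_Y(v))}$, where $\pi:\mathbb R\to[0,1]$ is $C^1$, fixes $0$ and $1$, and has Lipschitz constant $\theta'<\theta$.

By (7), $v\mapsto Y(\mathcal D_x(v),Q_s)$ is a contraction, uniformly in $s$. Its fixed point $v(s)$ is Lipschitz in $s$, with $v(0)=Y$ and $v(1)=Y'$. Set

$$\mathcal D_y(u)=Q_{b(\lambda_X(u))},\qquad\Gamma(s)=S(\mathcal D_x(v(s)),Q_s).$$

Let $h(s)$ be $\lambda_X$ applied to the first component of $\Gamma(s)$.

In both cases the maps are admissible by (7), and their BPS set is

$$\{\Gamma(s):s=b(h(s))\}.\tag{10}$$

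The function $h$ is Lipschitz and does not depend on $b$. Since $h(0)=0$ and $h(1)=1$, it has a derivative $h'(s_0)\ge1$ at some $s_0\in(0,1)$.

*Two hard instances.* Put $\eta^2=s_0(1-s_0)/(16T)$. Let $I=[s_0-\omega,s_0+\omega]$ be short enough that $s(1-s)\ge s_0(1-s_0)/2$ on $I$. Suppose a $\theta$-Lipschitz function $g$ satisfies

$$|g(h(s))-s|<\min\{\eta,\omega/2\}\qquad(s\in I).\tag{11}$$

Let $b_\pm$ be $g\pm\eta$, clipped to $I$. On $I$ we have $g(h(s))-\eta<s<g(h(s))+\eta$. By (10), the instance $b_\pm$ therefore has the unique BPS pair $\Gamma(s_0\pm\omega)$.

By (11), the values of $g\circ h$ at the two endpoints differ by at least $\omega$. The two BPS pairs are thus at distance at least $c\omega$, where $c=\|Y-Y'\|/\theta$ in Case 1 and $c=\|X-X'\|/\theta$ in Case 2.

Since $|b_+-b_-|\le2\eta$, (8) bounds the divergence per round by $1/(2T)$. Lemma 2 gives

$$\mathcal R_T\ge c^2\omega^2/16.\tag{12}$$

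*Proof of (b).* Fix $N>0$. Take $\omega=N/\sqrt T$ and $g(a)=s_0+(a-h(s_0))/h'(s_0)$. The left side of (11) is $o(T^{-1/2})$ uniformly on $I$, so (11) holds for large $T$. Hence $\liminf_TT\mathcal R_T\ge c^2N^2/16$ for every $N$.

*Proof of (c).* Now $h$ is $C^1$, by the implicit function theorem in Case 2. Fix a small $\omega$ such that $h'\ge1/\theta$ on $I$. Let $g$ be the inverse of $h|_I$, extended by constants. The left side of (11) vanishes, so (12) holds for every $T$ with the same $\omega$. ∎

### D.2. Upper Bound in Theorem 4

Call a vector *$K$-estimable* if, for every $\zeta>0$, it can be estimated with mean squared error at most $\zeta^2$ using at most $K/\zeta^2$ rounds in expectation. All targets below lie within a known distance $D$ of a known point, because $S$ is bounded. So accuracy $\zeta\ge D$ needs no rounds. Put $J=1+\lceil2\log_2(1/\delta)\rceil$.

**Lemma 5.** *If every value of a $(1-\delta)$-contraction $\Psi$ is $K$-estimable, its fixed point $a^*$ is $\mathcal O(KJ^2/\delta^2)$-estimable.*

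*Proof.* Fix $a$ and $\zeta$. Let $E_j,E_j'$ be estimates of $\Psi(a)$ with mean squared error at most $2^{-j}\zeta^2$, and let $B_j\sim\mathrm{Bernoulli}(2^{-j})$, all independent. Set

$$\widehat\Psi=E_0+\sum_{j=1}^J2^jB_j(E_j-E'_{j-1}),$$

computing a summand only when $B_j=1$. Its mean is $\mathbb EE_J$, so its bias is at most $\delta\zeta$. Its variance is at most $(1+6J)\zeta^2\le7J\zeta^2$. Its expected cost is at most $3JK/\zeta^2$.

Update $a^+=a+\eta(\widehat\Psi-a)$ with $\eta=\delta/(7J)$. Conditionally on $a$,

$$\begin{aligned}\mathbb E\|a^+-a^*\|^2&\le\big((1-\eta\delta)\|a-a^*\|+\eta\delta\zeta\big)^2+7J\eta^2\zeta^2\\&\le(1-\eta\delta)\|a-a^*\|^2+2\eta\delta\zeta^2.\end{aligned}$$

Thus $\lceil3/(\eta\delta)\rceil$ steps reduce a mean-square bound of $16\zeta^2$ to $4\zeta^2$, at expected cost $\mathcal O(KJ^2/(\delta^2\zeta^2))$. Start with $\zeta=D/4$ and halve $\zeta$ after each such stage. The costs form a geometric series dominated by the last stage. ∎

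For a fixed deployment, apply Lemma 4 to the blocks $(w,y,x)$ of C.3. It shows that the static solution is $\mathcal O(1)$-estimable, uniformly in the deployment. Lemma 5 then makes $\nu(u)$ $\mathcal O(J^2/\delta^2)$-estimable.

To estimate $R(u)$, deploy $u$ with the estimate of $\nu(u)$ and solve the static problem. By Lemma 1, the error in $\nu(u)$ is amplified by at most $a_0\varepsilon_x$. So $R(u)$ is also $\mathcal O(J^2/\delta^2)$-estimable.

A second application of Lemma 5 makes $x_{\rm S}$ $\mathcal O(J^4/\delta^4)$-estimable. The argument of B.1 is symmetric in the two deployments, so reversing their order gives the same bound for $y_{\rm S}$. Hence the BPS pair is $K$-estimable with $K=\mathcal O(J^4/\delta^4)$.

To enforce the budget $T$, make independent attempts $i=1,2,\dots$ with $\zeta_i^2=2^{i+2}K/T$. Abort attempt $i$ if it requests more than $2^{-i}T$ rounds. By Markov's inequality, this has probability at most $1/4$. Return the first completed attempt, which exists because eventually $\zeta_i\ge D$. The total cost is at most $T$, and the mean squared error is at most $\sum_i4^{-(i-1)}\zeta_i^2=16K/T$. ∎

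### D.3. Lower Bound in Theorem 4

Let both classes consist of all distributions on $[-1,1]$, with means $p$ and $q$. Take

$$f=\phi(y)+\tfrac12(|x|-2)_+^2-zx,\qquad\ell=\tfrac12(y-x-z)^2.$$

Then $F''_{P,Q}\ge1$ almost everywhere, A.2–A.5 hold, and $(X,Y)=(p-q,p)$.

Let $\varepsilon_x=\varepsilon_y=1-\delta$. If $P\ne P'$, the first ratio in (3) is at most $1-\delta$. If $P=P'$, the second is at most $1-\delta$, with equality for point masses. So $\mu=1-\delta$.

Put $\eta=1/(4\sqrt T)$. Let $\mathcal D_x^\pm(v)$ be the law on $\{-1,1\}$ whose mean is $\mu v\pm\eta$, clipped to $[-\frac12,\frac12]$. Let $\mathcal D_y(u)$ be the point mass at $-\mu u$, clipped to $[-1,1]$. These maps are admissible. For $T\ge\delta^{-4}$, their unique BPS pairs are $\pm(\eta/\delta^2,\eta/\delta)$.

By (8), the divergence per round is at most $16\eta^2/3<1/(2T)$. Lemma 2 with $\Delta=2\eta/\delta^2$ gives the bound. ∎

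## E. Proofs for the Examples

Each class consists of all distributions on the stated domain, and A.3–A.5 follow by differentiating the displayed losses. In E.1 and E.2 the LL second derivatives are constant, so Bi-SGD uses the unbiased sample surrogate. Its UL and LL steps are $\alpha_r$ and $\beta_r$.

**Lemma 6.** *Let $\xi_r$ be independent atomless complex random variables, and let $\chi_r$ be a function of $\xi_1,\dots,\xi_{r-1}$. Let $\alpha_r>0$ be deterministic and $\operatorname{Re}\lambda\ge0$. The following event has probability zero: $\chi_r\to0$, and $\chi_{r+1}=(1+\alpha_r\lambda)\chi_r+\alpha_r\xi_r$ for all large $r$.*

*Proof.* Suppose the recursion holds from time $n$ and $\chi_r\to0$. Since $|1+\alpha_i\lambda|\ge1$,

$$\chi_n+\sum_{j\ge n}\frac{\alpha_j\xi_j}{\prod_{i=n}^j(1+\alpha_i\lambda)}=0.$$

Given all other noises, at most one value of $\xi_n$ satisfies this equation. Take a union over $n$. ∎

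### E.1. The Proximal Model

Here $X=(p-q)/2$ and $Y=(p+q)/2$. Therefore

$$\|X-X'\|^2+\|Y-Y'\|^2\le\tfrac12(W_P^2+W_Q^2),$$

which gives $\mu\le\varepsilon/\sqrt2$. Orthogonal shifts of point masses by equal lengths give equality. Also $C_x=C_{xy}=2$ and $C_y=1$, so (2) requires $3\varepsilon+2\varepsilon^2<1/4$.

Identify $\mathbb R^2$ with $\mathbb C$, and choose $\kappa$ with $|\kappa|=\varepsilon$ and $\operatorname{Re}\kappa=-1/2$. Let

$$Z_x=\Pi_1(-\kappa v)+\xi,\qquad Z_y=\Pi_1(\kappa u),$$

where $\Pi_1$ projects onto the unit disk and $\xi$ is uniform on that disk. The BPS pair is zero. All four blockwise Lipschitz constants of retraining equal $\varepsilon/2$, so the spectral radius is $\varepsilon>1$.

Near zero, Bi-SGD with $\beta_r=\tau\alpha_r$ is linear. Its noise is $(\xi_r,0)$, and its drift matrix is

$$\begin{pmatrix}-1&-(1+\kappa)\\\tau(1+\kappa)&-\tau\end{pmatrix}.$$

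One eigenvalue is $\lambda=\frac12\big[-(1+\tau)+\sqrt{(1-\tau)^2-4\tau(1+\kappa)^2}\big]$. Since $-\operatorname{Re}[(1+\kappa)^2]=\varepsilon^2-\frac12>1$, the radicand has real part above $(1+\tau)^2$. Hence $\operatorname{Re}\lambda>0$.

The corresponding left eigenvector has a nonzero first coordinate, because the lower-left entry is nonzero. Lemma 6, applied along this eigenvector, rules out convergence to zero. ∎

### E.2. Proof of Proposition 2(a)

Write $x=(a,b)$. Let $\psi$ be smooth and compactly supported, with $\psi(t)=t$ near zero. Let the UL data lie in $[-2,2]$, let $\mathcal Q$ be a singleton, and take

$$\ell=\tfrac12(y-a)^2,\qquad f=\tfrac12a^2+\tfrac12(a+b-z)^2+6\psi(y-a)\psi(a+b).$$

Then $F_{P,Q}=\frac12a^2+\frac12\mathbb E_P(a+b-Z)^2$ is strongly convex and $Y\equiv0$. So $\mu=0$.

Let $Z_x$ be $6v$, clipped to $[-1,1]$, plus uniform noise $\xi$ on $[-1,1]$. The BPS pair is zero. Near zero, whatever the LL steps are, Bi-SGD satisfies

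$$x_{r+1}=x_r+\alpha_r\left[\begin{pmatrix}4&-1\\5&-1\end{pmatrix}x_r+\xi_r\begin{pmatrix}1\\1\end{pmatrix}\right].$$

Both eigenvalues $(3\pm\sqrt5)/2$ are positive, and at least one left eigenvector is not orthogonal to $(1,1)$. Lemma 6 applies. ∎

### E.3. Proof of Proposition 2(b)

Fix $N\ge1$ and $\varepsilon_x=\varepsilon_y=\varepsilon$. Choose smooth scalar functions $\Lambda$ and $g$ such that:

- $1\le\Lambda''\le N$, with $\Lambda(y)=y^2/2$ for $y\le0$ and $\Lambda''=N$ for $y\ge1$;
- $0\le g\le1$ and $|g'|\le1$, with $g=0$ for $y\le2$ and $g=1$ for $y\ge4$.

Let the UL data lie in $[-1,1]$ and the LL data in $[-1,4N]$. Take

$$f=\tfrac12x^2-\tfrac12z\,g(y)\sin x,\qquad\ell=\Lambda(y)-zy.$$

Then A.2 holds with $\gamma_x=1/2$, and $Y=(\Lambda')^{-1}(q)$. Also $X=\Xi(p\,g(Y))$, where $\Xi(m)$ solves $x=\frac m2\cos x$. The function $\Xi$ is $1$-Lipschitz on $[-1,1]$, with $\Xi(0)=0$ and $\Xi'(0)=\frac12$.

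By Proposition 1(b), it suffices to consider pairs with $|Y-Y'|\le1$. Suppose both ratios are at least $t>0$. Then $Q\ne Q'$, since otherwise the first ratio is zero. So $X\ne X'$, which forces $\max\{Y,Y'\}>2$ and hence $Y,Y'\ge1$. It follows that

$$tW_P\le\varepsilon W_Q/N,\qquad tW_Q\le\varepsilon(W_P+W_Q/N).$$

These give $t^2\le\varepsilon^2/N+t\varepsilon/N$. Therefore $\mu\le2\varepsilon/\sqrt N$.

Now let the maps be point masses at $\varepsilon v$ and $\varepsilon u$, clipped to their domains. The Lipschitz constant of $X$ in $v$ is at least $\varepsilon/2$, as seen at $(p,q)=(0,4N)$. That of $Y$ in $u$ is at least $\varepsilon$, as seen at $q\in(-1,0)$. So the spectral radius is at least $\varepsilon/\sqrt2$. Taking $\varepsilon=N^{1/4}$ and letting $N\to\infty$ completes the proof. ∎
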